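# The Price of μ-Similarity for Hard and Soft Bregman Coresets in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering with a $\mu$-similar Bregman divergence admits *strong coresets* of size polynomial in the number of centers $k$, the dimension $d$ and $1/\mu$. The last factor is often the largest, and it has not been clear how much of it is needed.

We answer this question in low dimension. For both hard and soft clustering at constant accuracy, the optimal worst-case coreset size is

$$\exp\Big((1+o(1))\sqrt{(d-1)\,\ln k\,\ln(1/\mu)}\Big)$$

whenever $d\ge2$ and $\ln\ln(1/\mu)\ll\ln k\ll\ln(1/\mu)/d$. The dependence on $1/\mu$ can therefore be made subpolynomial. A size polynomial in $k$ and $\ln(1/\mu)$ is achievable on the line but impossible in the plane, even for the exponential family of univariate normal distributions.

## 1 INTRODUCTION

A *coreset* is a small weighted subset of a data set on which every candidate clustering has nearly the same cost as on the whole. Its size governs the time and memory of whichever solver is run afterwards, so it is important to know how small it can be.

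*Bregman clustering* (Banerjee et al., 2005) includes K-Means, clustering by KL-divergence and, in its soft form, the fitting of exponential family mixtures. Lucic et al. (2016) showed that one sampling procedure gives coresets of size $\mathrm{poly}(k,d)/(\mu^2\varepsilon^2)$ for all of these, provided that the divergence is within a factor $\mu$ of a squared Mahalanobis distance. Later sampling theorems reduce $1/\mu^2$ to $1/\mu$ up to logarithms (Braverman et al., 2016).

For most divergences of interest, $1/\mu$ is a power of the dynamic range of the data. In computational geometry, such a range usually enters through its logarithm once the dimension is small. One might hence hope for a size polynomial in $k$ and $\ln(1/\mu)$. We show that the truth lies strictly between this hope and the known bounds.

**Our contributions.** For both hard and soft clustering, we:

- construct data sets of size about $\exp\sqrt{(d-1)\ln k\ln(1/\mu)}$ from which no coreset can omit a point,
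- prove an upper bound with the *same leading constant* in the exponent for *all* $\mu$-similar divergences,
- deduce that the best exponent $\alpha$ in a bound $\mathcal O(k^\alpha\mu^{-\beta})$ is $\frac{d-1}{4\beta}\pm\mathcal O(d)$,
- show that the univariate normal family attains the lower bound for $d=2$ up to a constant factor in the exponent.

## 2 BACKGROUND

**Bregman divergence.** Let $\mathcal K\subseteq\mathbb R^d$ be convex with nonempty interior, and let $\phi$ be strictly convex and continuously differentiable on $\mathcal K$. Its Bregman divergence is $\mathrm d_\phi(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle$.

**Definition 1 ($\mu$-similarity)** *The divergence $\mathrm d_\phi$ is $\mu$-similar if some positive definite matrix $A$ satisfies, for all $p,q\in\mathcal K$,*
$$\mu\,(p-q)^TA(p-q)\le \mathrm d_\phi(p,q)\le(p-q)^TA(p-q).$$

Throughout, $\ell=\ln(1/\mu)\ge1$, $k\ge2$ and $0<\varepsilon\le1/2$. Implied constants are absolute unless we state otherwise.

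**Coresets.** A *hard* query $Q$ consists of centers $c_1,\dots,c_k\in\mathcal K$, with repetitions allowed. It charges a point $x$ the amount $f_Q(x)=\mathrm d_\phi(x,Q)=\min_j\mathrm d_\phi(x,c_j)$. A *soft* query also has weights $w_j>0$ that sum to one, and it charges
$$f_Q(x)=-\ln\sum_jw_j\exp(-\mathrm d_\phi(x,c_j)).$$
For a finite multiset $\mathcal X\subseteq\mathcal K$, let $\mathrm{cost}(\mathcal X,Q)=\sum_{x\in\mathcal X}f_Q(x)$. In a weighted set, each term is multiplied by the weight $\nu(x)\ge0$.

**Definition 2 (Coreset)** *A weighted subset $\mathcal C$ of $\mathcal X$ is an $(\varepsilon,k)$-coreset if $|\mathrm{cost}(\mathcal C,Q)-\mathrm{cost}(\mathcal X,Q)|\le\varepsilon\,\mathrm{cost}(\mathcal X,Q)$ for all queries $Q$.*

Let $N_{\mathrm H}=N_{\mathrm H}(k,d,\mu,\varepsilon)$ be the least size that suffices for hard queries, for every data set and every $\mu$-similar divergence in dimension $d$. Define $N_{\mathrm S}$ likewise for soft queries.

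## 3 CORESET BOUNDS FOR HARD CLUSTERING

### 3.1 Lower bound construction

We look for a data set in which each point is expensive under some query that is cheap on all the other points together. Fix integers $b\ge2$ and $t\ge1$, and put $n=b^t$ and $m=d-1\ge1$. The construction has three steps.

**Step 1.** Let $r_i=(2b)^{i-1}$ and take the Cantor-like set
$$Z=\Big\{\sum_{i=1}^t\delta_ir_i:\ \delta_i\in\{0,\dots,b-1\}\Big\}.$$
An *$i$-block* consists of the $b^{i-1}$ elements with given digits $\delta_i,\dots,\delta_t$. Distinct $i$-blocks inside one $(i+1)$-block are *siblings*. A *gap* $\gamma$ is an interval between consecutive elements of $Z$. It has midpoint $z_\gamma$, and its level is $\mathrm{lev}(\gamma)=i$ if its endpoints lie in sibling $i$-blocks.

**Step 2.** We bend the line at every gap, assigning the levels to $m$ new coordinates in rotation. For $1\le i\le t$ and $1\le q\le m$, define
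$$\lambda_i=b^{i^2/(2m)}(160\,tb^2)^i,\qquad\psi_q(z)=\sum_{\gamma:\ \mathrm{lev}(\gamma)\equiv q\ (\mathrm{mod}\ m)}\lambda_{\mathrm{lev}(\gamma)}\max(0,z-z_\gamma).$$
The data set $\mathcal X$ consists of the points $x(z)=(\lambda_tz,\psi_1(z),\dots,\psi_m(z))$ for $z\in Z$.

**Step 3.** Let $P$ be the convex hull of $\mathcal X$, and define on $\mathcal K=\mathbb R^d$
$$\phi(x)=(1-\mu)\,\mathrm{dist}(x,P)^2+\mu\|x\|^2.\tag{1}$$

To single out $x(z)$, we spend one center on each sibling of each block that contains $z$. This takes $(b-1)t$ centers.

The exponent can be read off informally. A center at level $i$ must be about $b^i$ times cheaper on its own block than on a sibling. This uses up a factor $b^i$ of the range of one coordinate, and each of the $d-1$ coordinates offers a range of $\mu^{-1/2}$. Solving $b^{t^2/2}\approx\mu^{-(d-1)/2}$ gives $\ln n\approx\sqrt{(d-1)\ell\ln b}$.

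### 3.2 Analysis

Our first theorem makes this calculation precise.

**Theorem 1** *Let $d\ge2$ and $k\ge\sqrt{2d\ell}$. There are a $\mu$-similar Bregman divergence on $\mathbb R^d$ and a set $\mathcal X$ of*
$$n\ge k^{-26d}\exp\sqrt{(d-1)\,\ell\,\ln\big(k/\sqrt{2d\ell}\big)}$$
*points such that every $(\varepsilon,k)$-coreset for hard clustering contains all of $\mathcal X$.*

*Moreover, any summary that determines all costs within a factor $1\pm\varepsilon$ takes $2^n$ distinct values on the subsets of $\mathcal X$. If coresets may use arbitrary points of $\mathbb R^d$, some subset of $\mathcal X$ still requires $\Omega(n/(d\ln 2n))$ points.*

The proof is in Section B of the supplementary material. Our second theorem shows that no divergence and no data set is substantially worse.

**Theorem 2** *For all $d\ge1$,*
$$N_{\mathrm H}\le\varepsilon^{-2}\,k^{\mathcal O(d)}\exp\Big(\sqrt{(d-1)\,\ell\ln k}+\mathcal O(\sqrt{d\ell})\Big).$$
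*For $d=1$, we also have $N_{\mathrm H}=\mathcal O(\varepsilon^{-2}k^2\ell^3\ln^2(k\ell))$.*

The proof, in Section C, first replaces the divergences by nonnegative affine functions. It then searches for a large part of the data on which no $k$ of these functions can be small almost everywhere while all are large at one point. Whenever the search fails, it moves into a thin slab, and a determinant potential limits how often this can happen. The longest direction of the data is almost free, because a nonnegative affine function of one variable can only be small near an end of its range. This is why the exponent contains $d-1$ and not $d$.

### 3.3 The trade-off between $k$ and $\mu$

**Corollary 1** *Fix $\varepsilon$ and let $d\ge2$, $k$ and $\mu$ vary so that $\ln k/\ln\ell\to\infty$ and $d\ln k/\ell\to0$. Then $\ln N_{\mathrm H}=(1+o(1))\sqrt{(d-1)\ell\ln k}$.*

Indeed, these conditions give $\ln(2d\ell)=o(\ln k)$ and $d\ln k+\sqrt{d\ell}=o(\sqrt{d\ell\ln k})$. The two theorems also describe which polynomial bounds are possible.

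**Corollary 2** *Fix $d\ge2$, $\varepsilon$ and $\beta>0$. Let $\alpha^*$ be the infimum of all $\alpha$ for which $N_{\mathrm H}/(k^\alpha\mu^{-\beta})$ is bounded over all $k$ and $\mu$. Then*
$$\Big|\alpha^*-\frac{d-1}{4\beta}\Big|=\mathcal O(d).$$
*In particular, $N_{\mathrm H}$ is not bounded by any polynomial in $k$ and $\ln(1/\mu)$.*

The proof is in Section C.5.

## 4 CORESET BOUNDS FOR SOFT CLUSTERING

### 4.1 Bregman soft clustering

After rescaling, the example of Section 3.1 has nearly equal soft and hard costs. In the other direction, a soft query is an average of hard queries with additive offsets, and our proof of Theorem 2 allows such offsets.

**Theorem 3** *Theorems 1 and 2 and both corollaries also hold for soft clustering, with $N_{\mathrm S}$ in place of $N_{\mathrm H}$. The upper bounds are attained by one weighted subset that is a coreset for both problems.*

### 4.2 Exponential family mixtures

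The generator (1) is designed to attain the sharp constant, but the phenomenon also occurs in a standard family. The normal distribution with mean $z$ and variance $v$ has expectation parameter $(z,z^2+v)$. In these coordinates, the KL-divergence is the Bregman divergence of $\phi(x)=-\frac12\ln(x_2-x_1^2)$. We restrict it to $\mathcal K_V=\{x:x_1^2+1\le x_2\le V\}$.

**Theorem 4** *Let $b\ge2$, $t\ge1$ and $k\ge(b-1)t$. For some $V$, this divergence is $\mu$-similar on $\mathcal K_V$ with $\ell=\mathcal O(t^2\ln b)$, and $\mathcal K_V$ contains a set of $b^t$ points from which no hard or soft $(\varepsilon,k)$-coreset omits a point.*

For $b\ge t$ and $k=bt$, this size is $\exp(\Omega(\sqrt{\ell\ln k}))$. Theorems 3 and 4 are proven in Section D.

## 5 OTHER RELATED WORK

Ackermann and Blömer (2009) give weak coresets for $\mu$-similar divergences. Feldman et al. (2013) summarize data by clustering features under an extra assumption on the domain. Bachem et al. (2018) and Chhaya et al. (2020) allow an additive error, and their sizes are polynomial in $1/\mu$. For K-Means, where $\mu=1$, the optimal size in unrestricted dimension is known up to logarithms (Cohen-Addad et al., 2022; Huang et al., 2024; Hu et al., 2026). Those results do not address the dependence on $\mu$.

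The closest geometric work concerns projective clustering and weighted centers. Har-Peled (2004) rules out coresets for covering by two slabs. Har-Peled (2006) shows that $k$ multiplicatively weighted centers on a line can force size exponential in $k$. Our multi-scale examples are in that spirit, especially Theorem 4, where inverse variances act as weights. On an integer grid of side $\Delta$, projective clustering has bounds that are polylogarithmic in $\Delta$ with an exponent that grows with $k$ (Edwards and Varadarajan, 2005; Varadarajan and Xiao, 2012; Tukan et al., 2022). In contrast, we determine the joint dependence on $k$ and the range parameter.

Our proofs borrow the rings of Chen (2009) and the peeling argument of Varadarajan and Xiao (2012). They also use a determinant potential of the kind familiar from linear bandits (Dani et al., 2008) and the Gumbel-max identity (see Hazan and Jaakkola, 2012).

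## 6 CONCLUSION

In low dimension, the power of $1/\mu$ in Bregman coreset bounds can be replaced by $\exp\sqrt{(d-1)\ln k\ln(1/\mu)}$, up to lower-order terms in the exponent. In the range of Corollary 1 this cannot be improved. Three questions remain open. The bounds do not have matching constants when $k$ is at most polylogarithmic in $1/\mu$, and Theorem 1 does not cover $k<\sqrt{2d\ell}$. We have not optimized the dependence on $\varepsilon$. Finally, Theorem 2 is an existence result, and a fast construction would be valuable.

## References

- Ackermann and Blömer (2009). Coresets and approximate clustering for Bregman divergences. *SODA*.
- Bachem, Lucic and Krause (2018). Scalable k-means clustering via lightweight coresets. *KDD*.
- Banerjee, Merugu, Dhillon and Ghosh (2005). Clustering with Bregman divergences. *JMLR*.
- Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
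- Braverman, Feldman and Lang (2016). New frameworks for offline and streaming coreset constructions. arXiv:1612.00889.
- Chen (2009). On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SICOMP*.
- Chhaya, Choudhari, Dasgupta and Shit (2020). Online coresets for clustering with Bregman divergences. arXiv:2012.06522.
- Cohen-Addad, Larsen, Saulpic, Schwiegelshohn and Sheikh-Omar (2022). Improved coresets for Euclidean k-means. *NeurIPS*.
- Dani, Hayes and Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Edwards and Varadarajan (2005). No coreset, no cry: II. *FSTTCS*.
- Feldman and Langberg (2011). A unified framework for approximating and clustering data. *STOC*.
- Feldman, Schmidt and Sohler (2013). Turning big data into tiny data. *SODA*.
- Har-Peled (2004). No coreset, no cry. *FSTTCS*.
- Har-Peled (2006). Coresets for discrete integration and clustering. *FSTTCS*.
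- Hazan and Jaakkola (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.
- Hu, Huang, Li and Xu (2026). Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
- Huang, Li and Wu (2024). On optimal coreset construction for Euclidean (k,z)-clustering. *STOC*.
- Langberg and Schulman (2010). Universal ε-approximators for integrals. *SODA*.
- Li, Long and Srinivasan (2001). Improved bounds on the sample complexity of learning. *JCSS*.
- Lucic, Bachem and Krause (2016). Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*. arXiv:1508.05243.
- Tukan, Wu, Zhou, Braverman and Feldman (2022). New coresets for projective clustering and applications. *AISTATS*.
- Varadarajan and Xiao (2012). A near-linear algorithm for projective clustering integer points. *SODA*.

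# A BACKGROUND

We use two published results.

**Theorem 5 (Li et al. (2001))** *Let $\mathcal F$ be a family of $[0,1]$-valued functions of pseudo-dimension at most $D\ge1$ on a finite probability space, and let $\eta,\zeta\in(0,1/2]$. For an independent sample of suitable size $\mathcal O(D\ln(1/\zeta)/(\eta^2\zeta))$, with probability at least $1/2$ the empirical means satisfy*
$$|\hat{\mathbb E}F-\mathbb EF|\le\eta\,(\zeta+\mathbb EF+\hat{\mathbb E}F)\quad\text{for all }F\in\mathcal F.$$

**Theorem 6 (Blumer et al. (1989))** *Intersections of $k\ge2$ halfspaces in $\mathbb R^p$ have VC dimension $\mathcal O(pk\ln k)$.*

# B LOWER BOUND

## B.1 Isolated sets

**Definition 3** *A set $\mathcal X$ of $n$ points is $k$-isolated if there are a number $T>0$ and, for each $x\in\mathcal X$, a set $Q_x$ of at most $k$ centers such that*
$$\mathrm d_\phi(x,Q_x)\ge T,\qquad\sum_{y\in\mathcal X\setminus\{x\}}\mathrm d_\phi(y,Q_x)\le\frac T{16},\qquad n\ln|Q_x|\le\frac T{16}.$$

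**Lemma 1** *Let $\mathcal X$ be $k$-isolated. For both hard and soft clustering, every $(\varepsilon,k)$-coreset contains all of $\mathcal X$. Furthermore, any $(1\pm\varepsilon)$-estimates of the costs of a subset $\mathcal X'\subseteq\mathcal X$ determine $\mathcal X'$.*

**Proof** In the soft case, give the centers of $Q_x$ equal weights. The soft charge of a point then exceeds its hard charge by an amount in $[0,\ln|Q_x|]$. In both cases, $Q_x$ charges $x$ some amount $F\ge T$ and charges the other points at most $T/8$ in total.

A coreset satisfies $\nu(x)F\le\frac32(F+T/8)$, so all its weights are below 2. If it omitted $x$, its cost under $Q_x$ would be at most $T/4$, whereas it must be at least $T/2$.

Finally, an estimate of $\mathrm{cost}(\mathcal X',Q_x)$ is at least $T/2$ if $x\in\mathcal X'$ and at most $3T/16$ otherwise. ∎

## B.2 Analysis of the construction

An $i$-block has diameter $(b-1)(r_i-1)/(2b-1)\le r_i/2$. Consecutive siblings are translates by $r_i$, so a gap of level $i$ has length at least $r_i/2$. An $i$-block spans only gaps of levels $j<i$, and fewer than $b^{i-j}$ gaps of level $j$. There are $n-1$ gaps and $Z\subseteq[0,n^2]$, so $\mathcal X$ has diameter at most $D=n^3\lambda_t$.

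**Lemma 2** *Let $J$ be an $i$-block with $i\le t$, and let $p=\min J$. There is an affine function $a_J$ on $\mathbb R^d$ such that:*

*i) $a_J\ge0$ on $P$, $a_J(x(p))=0$ and $\|\nabla a_J\|\le4n$.*

*ii) $a_J(x(z))\ge1$ if $z$ lies in a sibling of $J$.*

*iii) $a_J(x(z))\le b^{-i}/(40t)$ if $z\in J$.*

**Proof** Number the coordinates $0,\dots,m$ and choose $q\in\{1,\dots,m\}$ with $q\equiv i\pmod m$. Set
$$a_J(x)=\frac4{\lambda_ir_i}\Big[x_q-\psi_q(p)-\psi_q'(p)\Big(\frac{x_0}{\lambda_t}-p\Big)\Big].$$
Subtracting the tangent at $p$ from each term of $\psi_q$ gives
$$a_J(x(z))=\frac4{\lambda_ir_i}\sum_{\substack{\gamma\text{ between }p\text{ and }z\\ \mathrm{lev}(\gamma)\equiv i\ (\mathrm{mod}\ m)}}\lambda_{\mathrm{lev}(\gamma)}\,|z-z_\gamma|.\tag{2}$$

i) The first two claims follow from (2), and the third from $0\le\psi_q'(p)\le(n-1)\lambda_t$.

ii) Some gap $\gamma$ of level $i$ lies between $p$ and $z$, and $|z-z_\gamma|\ge r_i/4$.

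iii) Only levels $j\le i-m$ occur in (2). For these levels $(i^2-j^2)/(2m)\ge(i+j)/2$, so
$$b^{i-j}\frac{\lambda_j}{\lambda_i}\le b^{i-j}\,b^{-(i+j)/2}(160\,tb^2)^{-(i-j)}\le b^{-i}(160t)^{-(i-j)}.$$
Since $|z-z_\gamma|\le r_i/2$, we obtain $a_J(x(z))\le2b^{-i}\sum_{h\ge1}(160t)^{-h}\le b^{-i}/(40t)$. ∎

**Lemma 3** *The divergence of (1) is $\mu$-similar. If $k\ge(b-1)t$ and $1/\mu\ge10^6n^{10}\lambda_t^2$, then $\mathcal X$ is $k$-isolated after a suitable dilation of the construction.*

**Proof** Let $\pi$ be the nearest-point map of $P$. The function $\mathrm{dist}(\cdot,P)^2$ is convex and has continuous gradient $2(c-\pi(c))$ at $c$. Expanding the inequality $\mathrm{dist}(x,P)^2\le\|(x-c)+(c-\pi(c))\|^2$ shows that its Bregman divergence lies in $[0,\|x-c\|^2]$. This proves $\mu$-similarity with $A=I$.

Let $s=1/(640n^3)$ and $c_J=x(p)-\frac s2\nabla a_J$. Lemma 2 i) gives $\pi(c_J)=x(p)$. Hence, for $x\in\mathcal X$,
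$$\mathrm d_\phi(x,c_J)=(1-\mu)\Big(s\,a_J(x)+\frac{s^2}4\|\nabla a_J\|^2\Big)+\mu\|x-c_J\|^2.$$
Here $\frac{s^2}4\|\nabla a_J\|^2\le s/(160n)$ and $\mu\|x-c_J\|^2\le4\mu D^2\le s/(80n)$. Therefore
$$(1-\mu)\,s\,a_J(x)\le\mathrm d_\phi(x,c_J)\le s\,a_J(x)+\frac s{40n}.$$

Let $Q_{x(z)}$ contain $c_J$ for each sibling $J$ of each block that contains $z$. These $(b-1)t$ blocks partition $Z\setminus\{z\}$. By Lemma 2 ii), the point $x(z)$ is charged at least $T=(1-\mu)s$. By Lemma 2 iii), the other points are charged in total at most
$$s\sum_{i=1}^t(b-1)b^{i-1}\frac{b^{-i}}{40t}+\frac s{40}\le\frac s{20}\le\frac T{16}.$$
Dilating $\mathcal X$, $P$ and the centers by a common factor multiplies all these divergences by its square and preserves $\mu$-similarity. A large factor ensures $n\ln k\le T/16$. ∎

## B.3 Proof of Theorem 1

We treat hard and soft clustering together. Choose
$$b=\lfloor k/\sqrt{2d\ell}\rfloor+1,\qquad t=\Big\lfloor\sqrt{\frac{m\ell}{\ln b}}-\frac{26m\ln k}{\ln b}\Big\rfloor.$$
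Then $2\le b\le k$ and $t\ln b\ge\sqrt{m\ell\ln b}-26d\ln k$. If $t\le0$, the claimed bound is at most 1, and a single point suffices.

Otherwise $1\le t\le\sqrt{2d\ell}\le k$, so $(b-1)t\le k$. Moreover,
$$\ln(10^6n^{10}\lambda_t^2)\le\frac{t^2}m\ln b+52\,t\ln k\le\frac{\ln b}m\Big(t+\frac{26m\ln k}{\ln b}\Big)^2\le\ell.$$
Lemmas 3 and 1 now give the first two claims.

For the last claim, suppose that every $\mathcal X'\subseteq\mathcal X$ has a coreset $\mathcal C$ of at most $M$ arbitrary weighted points. For fixed $y$ we have $\mathrm d_\phi(y,c)/\mathrm d_\phi(0,c)\to1$ as $\|c\|\to\infty$. Placing all centers at such a $c$ shows that $\mathcal C$ has total weight at most $3n/2$. Its hard and soft costs under $Q_x$ thus differ by at most $3T/32$. By the proof of Lemma 1, in either case $x\in\mathcal X'$ if and only if the hard cost of $\mathcal C$ under $Q_x$ exceeds $T/4$.

We count the possible outcomes of these $n$ tests. Recall that $h$ affine functions on $\mathbb R^p$ have at most $(2h+1)^p$ sign vectors. The quantity $\nu\,\mathrm d_\phi(y,c)$ is linear in $(\nu,\nu y,\nu\phi(y))\in\mathbb R^{d+2}$, and there are fewer than $2n$ centers $c_J$. Hence the $M$ points rank the centers in at most $(4n^2+1)^{(d+2)M}$ ways. Once the rankings are fixed, the $n$ tests are affine and have at most $(2n+1)^{(d+2)M}$ outcomes. All $2^n$ outcomes occur, so $M=\Omega(n/(d\ln2n))$. ∎

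# C UPPER BOUND

A linear change of variables makes $A=I$. We work with *offset queries*, which have centers $c_j\in\mathcal K$ and offsets $o_j\ge0$ and charge
$$f_Q(x)=\min_jf_j(x),\qquad f_j(x)=\mathrm d_\phi(x,c_j)+o_j.$$
Hard queries are the case $o_j=0$.

## C.1 Nonnegative affine functions

**Lemma 4** *Let $R\ge2$ and define $S$ by*
$$\ln S=\chi\sqrt{\ln R}+2\chi^2,\qquad\chi=\sqrt{2(d-1)\ln4k}+5\sqrt d.$$
*Let $Y$ be a nonempty finite multiset in the unit ball of $\mathbb R^d$. Call an affine function $g$ admissible if $\|\nabla g\|\le R$ and $g\ge0$ on $Y$. Then there are $x\in Y$ and $L\in[1,S]$ with the following property. For any family of at most $k$ admissible functions with all $g_j(x)\ge1$, at least $L|Y|/(2S)$ points $y\in Y$ satisfy $g_j(y)\ge1/L$ for all $j$.*

*For $d=1$, the same holds with some $S=\mathcal O(\ln R)$.*

**Proof** Put
$$\kappa=\ln4k,\quad\rho=\sqrt{\ln S+5},\quad\Delta=\ln(\rho RS),\quad\theta=4\rho\exp\sqrt{d\Delta},$$
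$$B=\ln S-\ln(\theta\rho)-\sqrt{d\Delta}\,\ln8.$$
The definition of $S$ gives $(\ln S)^2\ge\chi^2(\ln R+2\ln S)\ge\chi^2\Delta$. Since $\ln S\ge50$, we also have $\ln(4\rho^2)\le\sqrt{\ln S}\le\sqrt{d\Delta}$. Therefore
$$B>\ln S-5\sqrt{d\Delta}\ge\sqrt{2(d-1)\kappa\Delta}.\tag{3}$$
In particular, $S>\theta\rho$.

*The process.* We maintain a triple $(U,M,L)$, initially $(Y,I,S)$, with $U\subseteq Y$ and $|U|\ge L|Y|/S$. Steps are taken only while $L\ge\theta\rho$. Each step shrinks $U$, divides $L$ by at least 8, and adds a matrix $vv^T$ to $M$. The vector $v$ satisfies $\|v\|\le RS$ and $|\langle v,y-y'\rangle|\le1$ for all $y,y'$ in the new $U$. There are thus at most $\ln S+1$ steps, and at all times
$$I\preceq M\preceq\exp(2\Delta)I,\qquad(y-y')^TM(y-y')\le\rho^2\quad\text{for }y,y'\in U.\tag{4}$$
Let $\Pi(M)$ be the product of the $d-1$ largest eigenvalues of $M$. Neither $\Pi(M)$ nor $\det M$ ever decreases.

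In a given state, let $e$ be a unit eigenvector for the least eigenvalue $\lambda$ of $M$. Let $W$ be the width of $U$ in direction $e$, so that $\lambda W^2\le\rho^2$ by (4). Let $E_-$ and $E_+$ consist of the points of $U$ at which $\langle e,\cdot\rangle$ is within $4W/\theta$ of its minimum and its maximum on $U$, respectively.

Consider an admissible $g$ with $\max_Ug=1$. Write $\nabla g=\alpha e+u$ with $u\perp e$, and let $\mathrm{low}(g)=\{y\in U:g(y)<1/L\}$. Call $g$ *transversal* if $\langle u,y-y'\rangle\ge1/\theta$ for some $y,y'\in U$, and *axial* otherwise. There are two types of step.

*Type I.* Suppose that a transversal $g$ has $|\mathrm{low}(g)|>|U|/(4k)$. Take $v=L\nabla g$, replace $U$ by $\mathrm{low}(g)$, and then divide $L$ by $4k$. Before the step, Cauchy–Schwarz and (4) give $u^TM^{-1}u\ge(\theta\rho)^{-2}$. By eigenvalue interlacing, $\Pi(M+vv^T)$ is at least the determinant of the compression of $M+vv^T$ to $e^\perp$. With the old value of $L$, this gives
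$$\Pi(M+vv^T)\ge\Pi(M)\,(1+L^2u^TM^{-1}u)\ge\Pi(M)\Big(\frac L{\theta\rho}\Big)^2.\tag{5}$$

*Type II.* Suppose that $W\ge1/(2R)$ and that one of $E_\pm$ has more than $|U|/8$ points. Take $v=\theta e/(4W)$, whose norm is at most $\theta R/2\le RS$. Replace $U$ by that set and divide $L$ by 8. This multiplies $\det M$ by
$$1+\frac{\theta^2}{16\lambda W^2}\ge\exp(2\sqrt{d\Delta}).$$
By (4), there are at most $\sqrt{d\Delta}$ steps of this type.

*The process halts with $L\ge\theta\rho$.* Suppose instead that $L$ falls below $\theta\rho$, after $p$ steps of Type I in total. The definition of $B$ gives $p\kappa>B$. Just before the $(j+1)$-th step of Type I, we have $\ln(L/(\theta\rho))\ge\max(0,B-j\kappa)$. By (4) and (5),
$$(d-1)\Delta\ge\frac12\ln\Pi(M)\ge\sum_{j=0}^{p-1}\max(0,B-j\kappa)\ge\int_0^{B/\kappa}(B-\xi\kappa)\,d\xi=\frac{B^2}{2\kappa}.$$
This contradicts (3). So the process ends in a state where $L\ge\theta\rho$ and neither step is available.

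*The final state.* Take any $x\in U$ and admissible functions with $g_j(x)\ge1$. Dividing $g_j$ by $\max_Ug_j$ keeps it admissible and can only enlarge $\mathrm{low}(g_j)$. We may thus assume $\max_Ug_j=1$. The low sets of the transversal functions together contain at most $|U|/4$ points.

Let $g$ be axial with $\mathrm{low}(g)\ne\emptyset$. It varies by at least $1-1/L$ on $U$, so $|\alpha|W\ge1-1/L-1/\theta\ge1/2$. Hence $W\ge1/(2R)$. Since Type II is unavailable, $|E_\pm|\le|U|/8$. Suppose $\alpha>0$ and let $y_0$ minimize $\langle e,\cdot\rangle$ on $U$. As $g(y_0)\ge0$, every $y\in\mathrm{low}(g)$ satisfies
$$\alpha\langle e,y-y_0\rangle=g(y)-g(y_0)-\langle u,y-y_0\rangle\le\frac1L+\frac1\theta\le\frac2\theta.$$
Thus $\mathrm{low}(g)\subseteq E_-$. For $\alpha<0$ we get $\mathrm{low}(g)\subseteq E_+$ in the same way.

The axial low sets therefore also cover at most $|U|/4$ points. At least $|U|/2\ge L|Y|/(2S)$ points lie in no low set, as required.

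*The case $d=1$.* Group the points by the nearer endpoint of the interval spanned by $Y$ and by their distance to that endpoint. Use the distance ranges $[0,\frac1{2R}]$, $(\frac1{2R},\frac1R]$, $(\frac1R,\frac2R]$ and so on. There are $\mathcal O(\ln R)$ possible groups. Let $S$ be twice that number, let $L=2$, and take $x$ in a largest group.

It suffices to show that an admissible $g$ with $g(x)\ge1$ has $g(y)\ge1/2$ for all $y$ in this group. For the first distance range, this follows from $|g'|\le R$. For the others, the distances of $x$ and $y$ to either endpoint agree within a factor 2. Let $y_0$ be an endpoint such that $y$ lies between $x$ and $y_0$. Since $g(y_0)\ge0$, we have $g(y)\ge g(x)|y-y_0|/|x-y_0|\ge1/2$. ∎

## C.2 Sensitivity

The next lemma lets us apply Lemma 4 with $R$ close to $\mu^{-1/2}$, which the sharp constant requires.

**Lemma 5** *Let $G=4\sqrt\ell$. For all $y,c\in\mathcal K$, we have $\|\nabla\phi(y)-\nabla\phi(c)\|\le G\sqrt{\mathrm d_\phi(y,c)}$.*

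**Proof** By continuity, we may assume that $y$ and $c$ are interior points. Both $\phi-\mu\|\cdot\|^2$ and $\|\cdot\|^2-\phi$ are convex. Mollification preserves this, so we may assume that $\phi$ is smooth near the segment $[c,y]$, with Hessian between $2\mu I$ and $2I$.

Let $v=y-c$ and let $H_\xi$ be the Hessian at $c+\xi v$. Then $\|H_\xi v\|^2\le2v^TH_\xi v$ and $\mathrm d_\phi(y,c)=\int_0^1(1-\xi)\,v^TH_\xi v\,d\xi$. Splitting the integral at $1-\mu$ and applying Cauchy–Schwarz gives
$$\int_0^1\|H_\xi v\|\,d\xi\le\Big(2\,\mathrm d_\phi(y,c)\int_0^{1-\mu}\frac{d\xi}{1-\xi}\Big)^{1/2}+2\mu\|v\|\le(\sqrt{2\ell}+2)\sqrt{\mathrm d_\phi(y,c)}.\qquad∎$$

Following Langberg and Schulman (2010), the *sensitivity* $\sigma(x)$ is the supremum of $f_Q(x)/\mathrm{cost}(\mathcal X,Q)$ over offset queries of positive cost.

**Lemma 6** *Let $R=2G/\sqrt\mu$ and take $S$ from Lemma 4. Then $\sum_{x\in\mathcal X}\sigma(x)=\mathcal O(kS\ell^2)$.*

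**Proof** Fix an optimal hard clustering, given by the means of a best partition of $\mathcal X$. Its cost $\mathrm{OPT}$ is at most the cost of any offset query. If $\mathrm{OPT}=0$, the data occupy at most $k$ locations and the sum is at most $k$.

Otherwise consider one cluster, with center $c^*$ and $n^*$ points. Let $h=\mathrm d_\phi(\cdot,c^*)$ and $\tau=\mathrm{OPT}/n^*$. For any query, $a_j=f_j-h$ is affine with gradient $\nabla\phi(c^*)-\nabla\phi(c_j)$. By Lemma 5,
$$\|\nabla a_j\|\le G\Big(\sqrt{h(y)}+\sqrt{f_j(y)}\Big)\quad\text{for all }y\in\mathcal K.\tag{6}$$

*A crude bound.* Let $\tau_Q=\mathrm{cost}(\mathcal X,Q)/n^*$. By averaging, there are a point $y$ in the cluster and an index $j$ with $h(y)+f_j(y)\le2\tau_Q$. Then (6) gives $\|\nabla a_j\|\le2G\sqrt{\tau_Q}$. Also $\|x-y\|\le(\sqrt{h(x)}+\sqrt{2\tau_Q})/\sqrt\mu$. Hence
$$f_Q(x)\le h(x)+2\tau_Q+2G\sqrt{\tau_Q/\mu}\,\Big(\sqrt{h(x)}+\sqrt{2\tau_Q}\Big)\le2h(x)+\Big(\frac G{\sqrt\mu}+\sqrt2\Big)^2\tau_Q,$$
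and so
$$\sigma(x)\le\frac{2h(x)}{\mathrm{OPT}}+\frac{R^2}{n^*}.\tag{7}$$

*Rings.* Let $i_{\max}=\lceil\log_2R^2\rceil=\mathcal O(\ell)$. Within the cluster, let $Y_0=\{h\le\tau\}$ and $Y_i=\{2^{i-1}\tau<h\le2^i\tau\}$ for $1\le i\le i_{\max}$. At most $n^*/R^2$ points of the cluster lie in no ring. Over these points, the second term of (7) sums to at most 1.

The ring $Y_i$ lies in the ball of radius $\sqrt{2^i\tau/\mu}$ around $c^*$. Rescale this ball to the unit ball, apply Lemma 4, delete the resulting point, and repeat until the ring is empty. Let $r(x)$ be the number of points left just before $x$ is deleted.

*A refined bound.* Fix $x\in Y_i$ and a query $Q$, and put $T=f_Q(x)$. If $T\le2S\cdot2^i\tau$, then $2^i\tau\le2h(x)+\tau$ gives
$$\frac T{\mathrm{cost}(\mathcal X,Q)}\le\frac{4S\,h(x)}{\mathrm{OPT}}+\frac{2S}{n^*}.$$

Now suppose $2^i\tau<T/(2S)$. Call $j$ *relevant* if $f_j(y)<T$ for some $y\in Y_i$, and in that case set $g_j=(a_j+2^i\tau)/T$. On $Y_i$ we have $g_j\ge f_j/T\ge0$, and in particular $g_j(x)\ge1$. By (6), $\|\nabla g_j\|\le2G/\sqrt T$. The radius of the ball is at most $\sqrt{T/\mu}$, so $g_j$ is admissible after rescaling.

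By Lemma 4, at least $L\,r(x)/(2S)$ points $y\in Y_i$ have $g_j(y)\ge1/L$ for all relevant $j$. At such a point,
$$f_j(y)\ge a_j(y)\ge\frac TL-\frac T{2S}\ge\frac T{2L}$$
for relevant $j$, while $f_j(y)\ge T$ for the other indices. Thus $\mathrm{cost}(\mathcal X,Q)\ge r(x)T/(4S)$.

Combining the two cases with (7) yields
$$\sigma(x)\le\frac{4S\,h(x)}{\mathrm{OPT}}+\frac{2S}{n^*}+\min\Big(\frac{4S}{r(x)},\frac{R^2}{n^*}\Big).$$
Within one ring, the values $r(x)$ are distinct integers in $[1,n^*]$. Splitting at $r(x)=n^*/R^2$ shows that the last term sums to at most $1+4S(1+\ln R^2)=\mathcal O(S\ell)$ over the ring. There are $\mathcal O(k\ell)$ rings in all. The remaining terms sum to $\mathcal O(kS)$ over $\mathcal X$. ∎

## C.3 Pseudo-dimension

**Lemma 7** *For any positive function $s$ on $\mathcal X$, the functions $F_Q(x)=f_Q(x)/(s(x)\,\mathrm{cost}(\mathcal X,Q))$, taken over offset queries of positive cost, have pseudo-dimension $\mathcal O(dk\ln k)$.*

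**Proof** We have $F_Q(x)>r$ if and only if $f_j(x)>r\,s(x)\,\mathrm{cost}(\mathcal X,Q)$ for all $j$. For fixed $Q$, this is an intersection of $k$ halfspaces in the variables $(x,\phi(x),r\,s(x))\in\mathbb R^{d+2}$. Theorem 6 gives the bound. ∎

## C.4 Proof of Theorem 2

We use importance sampling as in Feldman and Langberg (2011). By Lemma 6, there are positive numbers $s(x)\ge\sigma(x)$ whose sum $\mathfrak S$ satisfies $2\le\mathfrak S=\mathcal O(kS\ell^2)$. Under the distribution $s(x)/\mathfrak S$, each $F_Q$ takes values in $[0,1]$ and has mean $1/\mathfrak S$.

Apply Theorem 5 and Lemma 7 with $\zeta=1/\mathfrak S$ and $\eta=\varepsilon/4$. We obtain a sample of size
$$M=\mathcal O(\varepsilon^{-2}\,dk\ln k\cdot\mathfrak S\ln\mathfrak S)$$
on which every mean has relative error at most $3\eta/(1-\eta)\le\varepsilon$. Give each sampled point the weight $\mathfrak S/(Ms(x))$. The result is a coreset for all offset queries, since queries of cost zero are preserved automatically.

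It remains to estimate $S$. We have $\sqrt{\ln R}=\sqrt{\ell/2}+\mathcal O(1)$ and $\chi=\sqrt{2(d-1)\ln k}+\mathcal O(\sqrt d)$. Hence
$$\ln S\le\sqrt{(d-1)\ell\ln k}+\mathcal O(\sqrt{d\ell}+d\ln k),$$
and the error term absorbs the other factors of $\varepsilon^2M$. For $d=1$, we may take $S=\mathcal O(\ell)$, which gives $\mathfrak S=\mathcal O(k\ell^3)$. ∎

## C.5 Proof of Corollary 2

For $0<\beta'<\beta$, we have $\sqrt{(d-1)\ell\ln k}\le\beta'\ell+\frac{d-1}{4\beta'}\ln k$. The term $\mathcal O(\sqrt{d\ell})$ is at most $(\beta-\beta')\ell$ plus a constant that depends only on $d$, $\beta$ and $\beta'$. Letting $\beta'\to\beta$ in Theorem 2 gives $\alpha^*\le\frac{d-1}{4\beta}+\mathcal O(d)$.

Conversely, take $\ell=(d-1)\ln k/(4\beta^2)$ and let $k\to\infty$. Theorem 1 gives
$$\ln N_{\mathrm H}-\beta\ell\ge\Big(\frac{d-1}{4\beta}-26d-o(1)\Big)\ln k,$$
so $\alpha^*\ge\frac{d-1}{4\beta}-26d$. A bound polynomial in $k$ and $\ell$ would keep $\alpha^*$ bounded as $\beta\to0$, and is therefore impossible. ∎

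# D SOFT CLUSTERING

## D.1 Proof of Theorem 3

Section B already proves the lower bounds for soft queries. For the upper bounds, fix a soft query and let $E_1,\dots,E_k$ be independent exponential random variables of rate 1. Put $\xi_j=\ln(E_j/w_j)$ and $o_j=\xi_j-\min_i\xi_i\ge0$.

For real numbers $u_j$, the variable $\exp(\min_j(u_j+\xi_j))$ is exponential with rate $\sum_jw_j\exp(-u_j)$. Therefore
$$\mathbb E\min_j(u_j+\xi_j)=\mathbb E\ln E_1-\ln\sum_jw_j\exp(-u_j).$$
Taking $u_j=\mathrm d_\phi(x,c_j)$ and subtracting the case $u=0$ gives
$$\mathbb E\min_j\big(\mathrm d_\phi(x,c_j)+o_j\big)=-\ln\sum_jw_j\exp(-\mathrm d_\phi(x,c_j)).$$
The offsets do not depend on $x$. Averaging the guarantee of Section C.4 over them shows that the same weighted subset is a soft coreset. The corollaries follow as before. ∎

## D.2 Proof of Theorem 4

At a point with variance $v=x_2-x_1^2$, the Hessian of $\phi$ has determinant $1/(2v^3)$ and trace $1/v+2x_1^2/v^2+1/(2v^2)$. On $\mathcal K_V$ the trace is at most $2V$, so the eigenvalues lie in $[1/(4V^4),2V]$. The divergence is thus $\mu$-similar with $\mu=1/(8V^5)$. Direct substitution gives
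$$\mathrm d_\phi\big((z,z^2+1),(p,p^2+v)\big)=\frac{(z-p)^2}{2v}+\frac12\Big(\frac1v-1+\ln v\Big),$$
where the second term is nonnegative.

Let $n=b^t$, $W=Cn^2$ and $V=W^{2t+2}$ for a large absolute constant $C$. Then $\ell=\mathcal O(t^2\ln b)$. The data points are $(z,z^2+1)$ for $z=\sum_{i=1}^t\delta_iW^i$ with $\delta_i\in\{0,\dots,b-1\}$. Define blocks by digits as in Section 3.1. An $i$-block has diameter at most $bW^{i-1}$, and its distance to any sibling is at least $W^i/2$.

Give the $i$-block $J$ the center with mean $p=\min J$ and variance $v=(bW^{i-1})^2$. All points and centers lie in $\mathcal K_V$. The center of $J$ charges each point of $J$ at most $\frac12(1+\ln v)\le\ln V$. It charges each point of a sibling at least
$$T=\frac{W^2}{8b^2}\ge\frac{C^2n^2}8.$$

As in Lemma 3, let $Q_x$ consist of the centers of all siblings of the blocks that contain $x$, so that $|Q_x|=(b-1)t\le n\le V$. Since $t\le\log_2n$, we have $\ln V=\mathcal O(n\ln C)$. For large $C$, this gives $n\ln|Q_x|\le n\ln V\le T/16$. The data set is hence $k$-isolated, and Lemma 1 completes the proof. ∎
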